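# When Can You Train for Decisions? A Sharp Convexity Threshold and Near-Minimax Regret for Trust-Region Corrections in Predict-then-Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

A cost forecast that feeds a linear program can be corrected by least squares, by a convex surrogate such as SPO+, or by minimizing the empirical regret. Current methods choose among these fits or blend them. We ask what can be achieved in true regret, and when it can be computed. We study linear corrections within a trust region, for a forecast whose density, given the correction's features, has a Lipschitz logarithm. One scalar function $\rho$, the Stein operator applied to the residual, then governs the regret on every compact feasible set. If $\rho$ is bounded and at least $-1$, the true expected regret is convex. If $1+\rho$ is bounded away from zero and infinity and the errors have bounded conditional second moments, a polynomial-time algorithm comes within $(\eta q/n)^{2/3}+q/n$ of the best correction, up to logarithms and for a fixed feasible set. Here $n$ is the sample size, the $q$ parameters range over a set of diameter at most $\sqrt q$, and $\eta$ is the unknown size of $\rho$ at the optimum. On every polytope with more than one point this rate is minimax. On a yes-or-no problem with $\eta\asymp n^{-1/3}$ it is $n^{-8/9}$, while every blend of the three fits, even one weighted in hindsight, pays $n^{-2/3}$. The threshold is sharp: if $|\rho|$ may reach $1+\varepsilon$, finding a near-best correction is NP-hard.

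## 1 Introduction

A plant manager decides each evening in which hours to run the machines. She has a forecast of the hourly electricity prices and a solver that returns the cheapest feasible schedule at any prices. She also has features, such as the weekday and the weather, with which the forecast could be corrected. She wants the correction whose schedules cost least at the true prices.

Least squares is preferable when the model is right (Hu et al., 2022), and training on the decision loss is preferable when it is badly wrong (Elmachtoub et al., 2023). For smooth objectives and small misspecification, neither wins uniformly (Lan et al., 2025). Anonymous (2026) therefore tests whether least squares and a smoothed SPO+ fit have the same target, and moves between them by a James-Stein step.

That step is guaranteed in a quadratic risk around the surrogate's target. As the paper reports, the transfer to regret rests on an assumption that fails numerically, the test reads skewed noise as misspecification, and the choice of smoothing scale is unresolved. Behind these limits lies a larger question. Is the better of the two fits the right benchmark, and if it is not, can the right one be reached by a tractable method?

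We answer both parts for corrections to a forecast with a smooth density. The optimal decision is the gradient of a concave function of the predicted cost. One integration by parts therefore reduces the vector of forecast residuals to a single scalar function $\rho$, which does not depend on the feasible set. The curvature of the true regret is a positive semidefinite measure weighted by $1+\rho$. While that weight is positive we can descend on the regret itself.

**Contributions.** Items (1) to (4) concern linear corrections in a trust region, under the density and moment conditions of Assumption A.

1. The true regret is convex on every compact feasible set when $\rho$ is bounded and at least $-1$ (Theorem 1). Past that value, finding a near-best correction is NP-hard (Theorem 6).
2. When $1+\rho$ is bounded away from zero and infinity, a polynomial-time algorithm attains the best-in-class cost at a rate that adapts to the misspecification (Theorem 2). The bound involves no condition number and no count of vertices, and the noise may be skewed.
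3. A matching lower bound holds, up to logarithms, on every polytope with more than one point (Theorem 4).
4. On a yes-or-no problem, every blend of finitely many regular surrogate fits with the empirical regret minimizer is polynomially slower, at each misspecification $n^{-a}$ with $0<a<1/2$ (Theorem 5).
5. With problem-dependent constants, the upper bound extends to a linear model with all identified coefficients free, for a compactly supported Lipschitz forecast density and small Lipschitz misspecification (Theorem 3).

## 2 Setting

We observe $n$ i.i.d. copies of a context $z=(u,w)$ and a cost $c\in\mathbb R^d$, and write $m(z)=\mathbb E[c\mid z]$. The feasible set $X\subset\mathbb R^d$ is compact, with $|x|\le R$ on $X$. The solver is a measurable map $x(v)\in\arg\min_{x\in X}v^\top x$. The function $\psi(v)=-v^\top x(v)$ is convex and $R$-Lipschitz, and $\nabla\psi=-x$ almost everywhere. We write $\|y\|_A^2=y^\top Ay$.

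**The corrections.** The vector $u\in\mathbb R^d$ is a base forecast or a known part of the cost. The features $w$ are arbitrary. For $\theta$ in a compact convex set $K\subset\mathbb R^q$, the prediction and its expected cost are
$$\hat c_\theta=u+\Phi(w)\theta,\qquad L(\theta)=\mathbb E[c^\top x(\hat c_\theta)].$$
Let $\theta^*$ minimize $L$ on $K$, and put $\mathrm{Reg}(\theta)=L(\theta)-L(\theta^*)$.

**Assumption A.**

- (i) $\mathbb E|u|<\infty$, and given $w$ the forecast has a density $p(u\mid w)>0$ whose logarithm is 1-Lipschitz in $u$.
- (ii) $\|\Phi(w)\|\le1$. For $\theta,\theta'\in K$ we have $|\Phi(w)(\theta-\theta')|\le1$ and $|\theta-\theta'|\le D$, where $D\ge1$.
- (iii) $\mathbb E[(c-\hat c_\theta)(c-\hat c_\theta)^\top\mid z]\preceq\sigma^2I$ for $\theta\in K$.

The Lipschitz constant in (i) fixes the unit of cost. Condition (ii) makes $K$ a trust region in that unit.

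**The Stein residual.** With $r_\theta=m-\hat c_\theta$, define
$$\rho_\theta=\frac{\operatorname{div}_u(p\,r_\theta)}{p}=\operatorname{div}_u r_\theta+r_\theta^\top\nabla_u\log p .$$
The divergence is taken in the sense of distributions. Saying that $\rho_\theta$ is bounded means that this distribution is a bounded function. If that holds for one $\theta$, it holds for all. The *degree of misspecification* is $\eta=\|\rho_{\theta^*}\|_\infty$. A residual $r_{\theta^*}=tg$, with $g$ bounded and Lipschitz in $u$, has $\eta=O(t)$.

**Assumption B($\gamma$).** For some $\gamma\in(0,1]$ and all $\theta\in K$, $\gamma\le1+\rho_\theta\le1/\gamma$.

A sufficient condition is $\eta+\sup_{w,\theta\in K}|\Phi(w)(\theta-\theta^*)|\le1-\gamma$. Below, $C$ denotes absolute constants and $C_\gamma$ constants that depend only on $\gamma$. All proofs are in Appendix A.

## 3 The method

### 3.1 The true regret is convex

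Let $W(\theta)=\nabla^2_\theta\,\mathbb E\psi(\hat c_\theta)$ and $W=W(\theta^*)$. This is the regret geometry: the Hessian that $L$ would have if the prediction were the true mean. It may be singular.

**Theorem 1 (Convexity).** *Let Assumption A hold and let $\rho_\theta$ be bounded. For every compact $X$:*

*(a) $\nabla L(\theta)=-\mathbb E[\rho_\theta\,\Phi^\top x(\hat c_\theta)]$.*

*(b) If $0\le\alpha\le1+\rho_\theta\le\beta$ for all $\theta\in K$, then $L$ is convex on $K$, and for $\theta,\theta'\in K$*
$$\frac{\alpha}{2e}\|\theta'-\theta\|_W^2\le L(\theta')-L(\theta)-\nabla L(\theta)^\top(\theta'-\theta)\le\frac{e\beta}{2}\|\theta'-\theta\|_W^2.\tag{1}$$

*(c) If $\rho_{\theta^\circ}=0$, then $\theta^\circ$ minimizes both $L$ and the expected squared error over $\mathbb R^q$.*

In words: decisions see the misspecification only through $\rho$. The empirical regret of a linear program is piecewise constant, yet its expectation is convex while $\rho\ge-1$.

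Part (c) is a condition for decision adequacy that serves all feasible sets at once. It allows large errors: $r=A\nabla_u\log p$ has $\rho=0$ for every antisymmetric matrix $A$.

The trust region costs nothing when the residual is small relative to the curvature.

**Proposition 1.** *Under the assumptions of Theorem 1, suppose that $K$ contains the ball of radius $s\le1$ around $\theta^\circ$, that $W(\theta^\circ)\succeq\omega I$, and that $12R\,\mathbb E|r_{\theta^\circ}|\le\omega s^2$. Then $\theta^*$ minimizes $L$ over $\mathbb R^q$.*

### 3.2 Smoothing the gradient

Convexity of $L$ helps only if its gradient can be estimated. For $\xi\sim\mathcal N(0,I_d)$ and a scale $h>0$, put $\psi_h(v)=\mathbb E\psi(v+h\xi)$ and
$$H_h(v)=\nabla^2\psi_h(v)=-h^{-1}\mathbb E[x(v+h\xi)\xi^\top],\qquad S_h(\theta)=\Phi^\top H_h(\hat c_\theta)(\hat c_\theta-c).\tag{2}$$
The score $S_h$ is a least-squares score with the weight $0\preceq H_h\preceq(R/h)I$. Let $W_h(\theta)=\mathbb E[\Phi^\top H_h(\hat c_\theta)\Phi]$.

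**Lemma 1.** *Under the assumptions of Theorem 1, for $\theta\in K$, $h\le d^{-1/2}$ and $\vartheta\in\mathbb R^q$:*

*(a) $e^{-2}W\preceq W_h(\theta)\preceq e^{5/2}W$.*

*(b) $\mathbb E[S_h(\theta)S_h(\theta)^\top]\preceq(\sigma^2R/h)\,W_h(\theta)$.*

*(c) $|\vartheta^\top(\mathbb ES_h(\theta)-\nabla L(\theta))|\le Ch\,\big(\eta\sqrt R+\sqrt d\,\|\theta-\theta^*\|_W\big)\|\vartheta\|_W$.*

In words: at the optimum the smoothing bias is of order $\eta h$, so a nearly correct model can afford a coarse scale. When $\eta=0$ the score is centred at $\theta^*$, whatever the skewness of the noise.

### 3.3 The step

The best scale depends on the unknown $\eta$. We start from the coarsest estimate of the gradient and move it toward each finer one, only as far as their disagreement exceeds the noise.

Fix a confidence parameter $\delta\le1/2$. With a large absolute constant $C_1$, set
$$h_j=2^{-j}d^{-1/2}\quad(0\le j\le J=\lceil\log_2n\rceil),\qquad\lambda=\frac{C_1R\log(q/\delta)}{h_0n},$$
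$$\Gamma=\frac{60}{\gamma},\qquad\tau=\frac1{3\Gamma^2},\qquad T=\Big\lceil\frac{2\log n}{\tau}\Big\rceil,\qquad\delta'=\frac{\delta}{2T(J+1)},$$
$$n_k=\Big\lfloor\frac n4\Big(\frac1T+\frac\tau4\big(1-\tfrac\tau4\big)^{T-1-k}\Big)\Big\rfloor,\qquad V_k=\frac{C_1\sigma^2R\,(q+\log(1/\delta'))}{n_k}.$$

**Algorithm 1 (Regret descent).** Input: the sample, $\sigma$, $R$, $\gamma$, $\delta$ and a starting point $\theta_0\in K$.

1. Let $M$ be $\lambda I$ plus the average of $\Phi^\top H_{h_0}(\hat c_{\theta_0})\Phi$ over the first $\lfloor n/2\rfloor$ observations. Take disjoint batches of sizes $n_0,\dots,n_{T-1}$ from the rest.
2. For $k=0,\dots,T-1$:
   - For each $j$, let $g_j$ be the robust mean (Fact 1, Appendix A.1) of $M^{-1/2}S_{h_j}(\theta_k)$ on batch $k$, and let $s_j=(V_k/h_j)^{1/2}$.
   - Set $g=g_0$. For $j=1,\dots,J$, replace $g$ by $g_j+\min\{1,2s_j/|g-g_j|\}(g-g_j)$.
   - Let $\theta_{k+1}$ minimize $g^\top M^{1/2}(\theta-\theta_k)+\Gamma\|\theta-\theta_k\|_M^2$ over $K$.
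3. Return $\hat\theta=\theta_T$.

**Theorem 2 (True regret in polynomial time).** *Let Assumptions A and B($\gamma$) hold, let $n\ge C_\gamma\log^2(n/\delta)$, and put*
$$\nu=\frac{\sigma^2\big(q+\log(\delta^{-1}\log n)\big)}{n}.$$
*For every compact $X$, with probability at least $1-\delta$,*
$$\mathrm{Reg}(\hat\theta)\le C_\gamma R\Big[(\eta\nu)^{2/3}+\sqrt d\,\Big(\nu+\frac{D^2\log(q/\delta)}n\Big)\Big].\tag{3}$$
*The bound also holds when each expectation defining $H_h$ in (2) is replaced by an average over $\lceil Cdn^2/\delta\rceil$ draws. The algorithm then uses polynomially many solver calls and arithmetic operations, and $T$ convex quadratic programs over $K$.*

In words: the regret is of parametric order while $\eta^2\le\nu$. Beyond that it grows like $\eta^{2/3}$, and it reaches the order $n^{-2/3}$ of empirical regret minimization only at constant misspecification.

### 3.4 The full linear model

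In the model $\hat c=\Theta\phi(z)$, a change of $\Theta$ also multiplies the forecast. If $u=\Theta_0\phi(z)$ and $w$ collects the remaining coordinates of $\phi$, the prediction is
$$\hat c_\theta=u+\Phi(u,w)\theta,\qquad\Phi(u,w)\theta=B_\theta(w)u+a_\theta(w),$$
with $B_\theta$ and $a_\theta$ linear in $\theta$. Here $\theta$ parametrizes $\Theta-\Theta_0$ after fixing the directions that change no decision, such as the overall scale.

**Theorem 3.** *Fix $\Lambda\ge1$ and assume the following.*

- *Each $p(\cdot\mid w)$ is $\Lambda$-Lipschitz on $\mathbb R^d$ and supported in the ball $|u|\le\Lambda$.*
- *$\|\Phi\|\le1$ on that ball, and $\|B_\theta\|+|a_\theta|\le\Lambda|\theta|$.*
- *$W:=\lim_{h\to0}W_h(0)\succeq I/\Lambda$.*
- *$m-u$ is bounded by $\tilde\eta$ and $\tilde\eta$-Lipschitz in $u$.*

*There are positive $\kappa_0,h_0,\eta_0,C'$, depending only on $\Lambda,d,q,R$, with the following property. Let $\tilde\eta\le\eta_0$, let A(iii) hold on $K=\{|\theta|\le\kappa_0\}$, and let $n$ be as in Theorem 2. Then Algorithm 1 with $\gamma=1/2$ and $h_j=2^{-j}h_0$ satisfies, with probability at least $1-\delta$,*
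$$L(\hat\theta)-\inf_{\mathbb R^q}L\le C'\big[(\tilde\eta\nu)^{2/3}+\nu+\log(q/\delta)/n\big].$$

The forecast $u$ may be a least-squares fit on separate data. Its estimation error then counts toward $\tilde\eta$.

## 4 Lower bounds

### 4.1 Can any learner do better?

Only by logarithmic factors, even if it may leave the model.

**Theorem 4.** *Let $X$ be a polytope with more than one point. There is $c_X>0$ such that the following holds whenever $\sigma\ge1$, $0\le\eta\le1/2$ and $\nu_0:=\sigma^2q/n\le1$. There is a finite family of laws satisfying A, with $D^2=q$, and B(1/2), each of degree at most $\eta$. For every learner that outputs a policy $z\mapsto\pi(z)\in X$, under some law of the family, with probability at least $1/4$,*
$$\mathbb E[c^\top\pi(z)\mid\pi]-L(\theta^*)\ge c_X\big[(\eta\nu_0)^{2/3}+\nu_0\big].$$

For fixed $X$ and $\delta$, this differs from (3) in two places. The upper bound has $q+\log\log n$ in place of $q$, and a factor $\log q$ on the parametric term.

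### 4.2 Is it enough to track the better fit?

No. Take $X=[0,1]$, $w$ uniform on $\{1,2\}$, $\hat c_\theta=u+\theta_w$ and $K=[-1/8,1/8]^2$. Let $u$ be standard Laplace and independent of $w$. Under the reference law $P_0$, $c=u+\zeta$ with independent standard normal noise $\zeta$.

Call a loss *regular* if it is convex in the prediction and its right derivative $s(a)$ at the prediction $u+a$ satisfies, for $a$ near zero and some $c_0>0$,
$$\mathbb E_0s(0)=0,\qquad a\,\mathbb E_0s(a)\ge c_0a^2,\qquad\mathbb E_0s(a)^2\le1/c_0 .$$
Squared error, SPO+ and smoothed SPO+ at any fixed scale are regular.

Fit finitely many regular losses over $K$, and let $\hat\theta_{\rm ERM}$ minimize $\sum_ic_i\,x(\hat c_\theta(z_i))$ over $K$. A *blend* is any point of $K$ of the form $(1-b)\bar\theta+b\,\hat\theta_{\rm ERM}$, where $b\in\mathbb R$ and $\bar\theta$ is a convex combination of the regular fits.

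**Theorem 5.** *For every finite list of regular losses there are laws $P_t$, $0<t\le t_0$, that satisfy A and B(1/2), have degree $\eta$ proportional to $t$, and have these properties.*

*(a) Every listed loss has the population minimizer $0$, while $\mathrm{Reg}(0)$ is of order $t^2$.*

*(b) For each $\delta>0$ there is $c_\delta>0$ such that, along any sequence $t=t_n$ with $t\sqrt n\to\infty$,*
$$\liminf_nP_t\big(\text{every blend has regret at least }c_\delta\min\{t^2,n^{-2/3}\}\big)\ge1-\delta.$$

In words: the least-squares and SPO+ targets can agree exactly, so that the null of Anonymous (2026) holds for this model, while training for decisions still pays.

Part (b) covers cross-validated selection, pretests and Stein weights among these fits. At $t=n^{-a}$ with $0<a<1/2$, blends pay at least $n^{-\max\{2a,\,2/3\}}$. Algorithm 1 pays $n^{-2(1+a)/3}$, up to a factor $\log\log n$, which is smaller by a power of $n$ throughout that range.

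### 4.3 Can the threshold be moved?

No. Theorem 2 covers every law satisfying A with $|\rho_\theta|\le1-\varepsilon$ on $K$, and the next result rules out $1+\varepsilon$.

**Theorem 6.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that the following holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Consider the laws with $X=[0,1]$ and $K$ a cube that satisfy A, with $\sigma=2$ and $D^2=q$, and have $|\rho_\theta|\le1+\varepsilon$ on $K$. No algorithm running in time polynomial in $q$ returns, for all of them and with probability $2/3$, a point $\theta\in K$ with $\mathrm{Reg}(\theta)\le c_\varepsilon$.*

## 5 Related work

**The comparison of the fits.** Hu et al. (2022), Elmachtoub et al. (2023) and Lan et al. (2025) rank two-stage and decision-focused estimators. Kao et al. (2009) and Anonymous (2026) combine them. Theorem 5 does not contradict the oracle inequality of the latter, which measures distance to the target of a smoothed SPO+ loss (Elmachtoub & Grigas, 2022). Huang & Gupta (2024) and Bennouna et al. (2025) obtain best-in-class consistency through nonconvex surrogates. Yang et al. (2025) and Moraveji & Rousseau (2026) train bounded or penalized corrections to a fixed forecast.

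**The closest results.** Ziliaskopoulos et al. (2026) identify the curvature of the regret at the true conditional mean as a measure on the walls of the normal fan. Theorem 1 controls the curvature at a misspecified predictor, and without passing to a limit.

For binary decisions, cube-root behaviour is due to Kim & Pollard (1990). Smoothing improves on it under extra derivatives (Horowitz, 1992; Crippa, 2024). Feng et al. (2022) give an adaptive and computable estimator of a linear threshold under a curvature assumption. We know of no earlier sharp convexity threshold for general feasible sets, and of no minimax regret rate for them in the size of the misspecification.

**Borrowed tools.** The operator defining $\rho$ is the Langevin Stein operator (Gorham & Mackey, 2015). Integrating a convex value function by parts is standard in mechanism design (Myerson, 1981; Rochet & Choné, 1998), and $1+\rho\ge0$ resembles the regularity conditions there. The forecast acts as a special regressor (Lewbel, 2000).

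The smoothing is that of Berthet et al. (2020), and Lee et al. (2026) train with curvature-weighted residuals. Reducing smoothing bias with a parametric start follows Hjort & Glad (1995). The comparison of scales is a form of the method of Lepski (1990).

## 6 Limitations and consequences for practice

**The scope.** The forecast must have a density in cost space. This excludes benchmarks in which a few features generate many costs. Assumption A admits Laplace, logistic and Student tails, but not Gaussian ones. Its unit of cost, and with it the trust region, can shrink as $d$ grows. Corrections that depend on $u$ are covered only by Theorem 3, which has no sharp threshold.

**The guarantees.** The algorithm needs valid values of $\sigma$ and $\gamma$, and we do not test Assumption B. We do not claim that the dependence on $d$ is optimal. Theorems 4 to 6 are worst-case statements, and Theorem 6 concerns learners that stay in $K$. The constants are not tuned, and we report no experiments.

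**In practice.** Agreement between least squares and a surrogate does not show that the decisions cannot be improved. The results suggest weighting residuals by the smoothed curvature of the decision problem, and using the disagreement between scales to choose the smoothing.

## Appendix A: Statements and proofs

### A.1 Cited results

**Fact 1** (Lugosi & Mendelson, 2019; Hopkins, 2020). From $N\ge C\log(1/\delta')$ i.i.d. vectors in $\mathbb R^q$ with covariance $\preceq bI$, one can compute in polynomial time an estimate of their mean whose squared error is at most $Cb(q+\log(1/\delta'))/N$ with probability at least $1-\delta'$.

**Fact 2** (matrix Bernstein; Tropp, 2012). Let $Y_1,\dots,Y_N$ be i.i.d. symmetric $q\times q$ matrices with $0\preceq Y_i\preceq bI$ and $\mathbb EY_i\preceq I$. Their average is within $1/4$ of its mean in operator norm, except with probability at most $2q\exp(-N/(Cb))$.

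**Fact 3** (Håstad, 2001). Approximating MAX-CUT within any fixed factor above $16/17$ is NP-hard.

Section A.7 also uses classical cube-root asymptotics, stated there.

### A.2 Proofs of Theorem 1 and Proposition 1

Fix $w$ and write $p=p(\cdot\mid w)$. For bounded $f$, define
$$F_f(a)=\int\psi(u+a)f(u)p(u)\,du,\qquad F=F_1 .$$
By dominated convergence, $\nabla F_f(a)=-\int x(u+a)fp\,du$. This is continuous in $a$, because translation is continuous in $L^1$.

**Lemma A1.** *(a) $F$ is $C^2$, and $Q=\nabla^2F$ satisfies $Q\succeq0$, $\operatorname{tr}Q\le R$ and*
$$e^{-|s|}Q(a)\preceq Q(a+s)\preceq e^{|s|}Q(a).\tag{4}$$
*(b) Suppose $f_-\le f\le f_+$ for constants $f_\pm$, and let $\bar Q=\int_0^1Q(a+ts)\,dt$. Then $\nabla F_f(a+s)-\nabla F_f(a)=As$ for a symmetric $A$ with $f_-\bar Q\preceq A\preceq f_+\bar Q$.*

*Proof.* (a) We have $\nabla F(a)=-\int x(v)p(v-a)\,dv$ and $|\nabla p|\le p$. Hence $Q(a)=\int x(v)\nabla p(v-a)^\top dv$, which is continuous and has trace at most $R$. It is positive semidefinite because $F$ is convex. Next,
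$$e^{|s|}F(a)-F(a+s)=\int\psi(v+a)\,[e^{|s|}p(v)-p(v-s)]\,dv .$$
The bracket is nonnegative, so this function is convex in $a$. That gives the upper bound in (4), and the lower bound follows by symmetry.

(b) The functions $F_f-f_-F$ and $f_+F-F_f$ are convex for the same reason. Mollify $F_f$ and $F$ in $a$, and integrate the resulting Hessian inequalities along the segment from $a$ to $a+s$. Then remove the mollification along a subsequence on which the integrated Hessians, which are bounded, converge. ∎

The definition of the Stein residual says that
$$\int r^\top\nabla f\,p\,du=-\int f\rho\,p\,du\tag{5}$$
for smooth compactly supported $f$. Both $r$ and $\rho$ are bounded, the first by A(iii), and $\int|u|p\,du<\infty$. Cutting off and mollifying therefore extends (5) to all Lipschitz $f$.

*Proof of Theorem 1.* Let $\ell(a)=\mathbb E[c^\top x(u+a)\mid w]$. For $b\in\mathbb R^d$, write $r_b=m-u-b$ and let $\rho_b$ be its Stein residual. Since $m=(u+a)-(a-b)+r_b$, for almost every $u$
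$$m^\top x(u+a)=-\psi(u+a)+(a-b)^\top\nabla\psi(u+a)-r_b^\top\nabla\psi(u+a).$$
Integrate against $p$ and apply (5). For all $a$ and $b$,
$$\ell(a)=-F(a)+(a-b)^\top\nabla F(a)+F_{\rho_b}(a),\qquad\nabla\ell(a)=Q(a)(a-b)+\nabla F_{\rho_b}(a).\tag{6}$$
Taking $a=b=\Phi\theta$ and averaging over $w$ proves (a).

For (b), identity (6) and Lemma A1(b) give
$$\nabla\ell(b+s)-\nabla\ell(b)=[Q(b+s)+A]\,s,\qquad(\alpha-1)\bar Q\preceq A\preceq(\beta-1)\bar Q,$$
for every $b\in\Phi K$. Put $y=\Phi(\theta'-\theta)$ and $a_t=\Phi\theta+ty$. By the display, $t\mapsto\ell(a_t)$ has a Lipschitz derivative on $[0,1]$. Taking $b=a_t$ and letting $s\to0$ along $y$ shows that its second derivative, where it exists, lies between $\alpha\,y^\top Q(a_t)y$ and $\beta\,y^\top Q(a_t)y$.

By (4) and A(ii), $Q(a_t)$ is within a factor $e$ of $Q(\Phi\theta^*)$. Integrate twice in $t$ and average over $w$, using $W=\mathbb E[\Phi^\top Q(\Phi\theta^*)\Phi]$. This gives (1).

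For (c), take $b=\Phi\theta^\circ$ in (6). Then
$$\ell(a)-\ell(b)=F(b)-F(a)-\nabla F(a)^\top(b-a)\ge0 .$$
Applying (5) to the coordinate functions gives $\mathbb E[r_{\theta^\circ}\mid w]=0$, which implies the normal equations of least squares. ∎

*Proof of Proposition 1.* Let $\theta=\theta^\circ+t\vartheta$ with $|\vartheta|=1$ and $t\ge s$. Split $m=\hat c_{\theta^\circ}+r_{\theta^\circ}$ in $L(\theta)-L(\theta^\circ)$. The residual contributes at least $-2R\,\mathbb E|r_{\theta^\circ}|$. By (6) with zero residual, and then (4), the other part equals
$$\int_0^tt'\,\vartheta^\top W(\theta^\circ+t'\vartheta)\vartheta\,dt'\ge\frac{\omega s^2}{2e}.$$
Since $4e<12$, we get $L(\theta)\ge L(\theta^\circ)\ge L(\theta^*)$. ∎

### A.3 Proof of Lemma 1

Fix $w$, and put $a=\Phi\theta$, $b=\Phi\theta^*$, $y=\Phi\vartheta$ and $Q_*=Q(b)$. Gaussian concentration gives $\mathbb Ee^{t|\xi|}\le e^{t\sqrt d+t^2/2}$ for $t\ge0$. So for $h\le d^{-1/2}$,
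$$\mathbb Ee^{h|\xi|}\le e^{3/2},\qquad\mathbb Ee^{2h|\xi|}\le e^4,\qquad\mathbb Ee^{-h|\xi|}\ge e^{-1},$$
the last by Jensen's inequality.

(a) We have $\mathbb E[H_h(u+a)\mid w]=\mathbb E_\xi Q(a+h\xi)$. Apply (4) with $|a-b|\le1$.

(b) Condition on $z$, and use A(iii) and $H_h^2\preceq(R/h)H_h$.

(c) We have $\hat c_\theta-m=(a-b)-r_b$. Apply (5) to each coordinate of $\nabla\psi_h(\cdot+a)$ to get
$$\mathbb E[H_h(u+a)(\hat c_\theta-c)\mid w]=\mathbb E_\xi\big[Q(a+h\xi)(a-b)+\nabla F_{\rho_b}(a+h\xi)\big].$$
Subtract $\nabla\ell(a)$ as given by (6). By Lemma A1, the difference is $\mathbb E_\xi[A_1(a-b)+hA_2\xi]$ for symmetric matrices with
$$\pm A_1\preceq e\,(e^{h|\xi|}-1)\,Q_*,\qquad\pm A_2\preceq\eta\,e^{1+h|\xi|}Q_* .$$

If $\pm A\preceq Q_*$, then $|y^\top As|\le\|y\|_{Q_*}\|s\|_{Q_*}$. Also $e^{h|\xi|}-1\le h|\xi|e^{h|\xi|}$, and $\mathbb E\|\xi\|_{Q_*}^2=\operatorname{tr}Q_*\le R$. By Cauchy-Schwarz in $\xi$, the inner product of the difference with $y$ is at most
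$$Ch\,\|y\|_{Q_*}\big(\sqrt d\,\|a-b\|_{Q_*}+\eta\sqrt R\big)$$
in absolute value. Cauchy-Schwarz in $w$ finishes the proof. ∎

### A.4 Proof of Theorem 2

**Lemma A2.** *Suppose $|g_j-G|\le Bh_j+s_j$ for $0\le j\le J$, where $s_j^2=V/h_j$. Then the vector $g$ formed in Algorithm 1 satisfies*
$$|g-G|^2\le32\big[V/h_0+(BV)^{2/3}+B^2h_J^2\big].$$

*Proof.* Update $j$ projects $g$ onto the ball of radius $2s_j$ around $g_j$. Let $i$ be the first index with $Bh_i\le s_i$. Every ball with $j\ge i$ contains $G$. At stage $i$ we have $|g-G|\le4s_i$, and later projections cannot increase this distance.

If $i=0$, then $s_i^2=V/h_0$. If $i>0$, then $h_{i-1}^3>V/B^2$, so $s_i^2=2V/h_{i-1}\le2(BV)^{2/3}$. If there is no such index, then $|g-G|\le3s_J+Bh_J\le4Bh_J$. ∎

*Step 1: the metric.* Let $\bar M=W_{h_0}(\theta_0)+\lambda I$. Apply Fact 2 to the summands of $M$, multiplied on both sides by $\bar M^{-1/2}$, with $b=R/(h_0\lambda)$. With probability at least $1-\delta/4$ we get $\pm(M-\bar M)\preceq\bar M/4$. We use only the weaker bound $\pm(M-\bar M)\preceq\bar M/2$. With Lemma 1(a), it gives
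$$W\preceq20M,\qquad\tfrac\lambda2I\preceq M\preceq20(W+\lambda I).$$
So (1) implies, for $\theta$ and $\theta+\Delta$ in $K$,
$$\frac{\|\Delta\|_M^2}{2\Gamma}-\lambda D^2\le L(\theta+\Delta)-L(\theta)-\nabla L(\theta)^\top\Delta\le\frac\Gamma2\|\Delta\|_M^2.\tag{7}$$

*Step 2: the gradient.* Condition on $M$ and on the batches before $k$. By Lemma 1(a) and (b), $M^{-1/2}S_{h_j}(\theta_k)$ has covariance $\preceq C(\sigma^2R/h_j)I$. By Lemma 1(c), its mean is within $B_kh_j$ of $G=M^{-1/2}\nabla L(\theta_k)$, where
$$B_k=C\big(\eta\sqrt R+\sqrt d\,\|\theta_k-\theta^*\|_W\big).$$
The condition on $n$ makes every batch large enough for Fact 1. A union bound shows that the hypothesis of Lemma A2 holds for all $k$, except with probability $\delta/2$.

Write $E_k=\mathrm{Reg}(\theta_k)$ and $\epsilon_k=|g-G|$. The optimality of $\theta^*$ and (1) give $\|\theta_k-\theta^*\|_W^2\le2eE_k/\gamma$. Also $\|\theta_k-\theta^*\|_W^2\le R$ and $\eta\le1/\gamma$, so $B_k^2h_J^2\le C_\gamma R/n^2\le C_\gamma\lambda D^2$. Lemma A2 now gives
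$$\epsilon_k^2\le C_\gamma\big[\sqrt d\,V_k+(\eta\sqrt R\,V_k)^{2/3}+(\sqrt d\,V_k)^{2/3}E_k^{1/3}+\lambda D^2\big].\tag{8}$$

*Step 3: descent.* Let $\Delta^+=\theta_{k+1}-\theta_k$ and $\Delta^*=\theta^*-\theta_k$. For every $\Delta$,
$$|(M^{1/2}g-\nabla L(\theta_k))^\top\Delta|\le\frac{\epsilon_k^2}{2\Gamma}+\frac\Gamma2\|\Delta\|_M^2 .$$
Use this twice, together with (7) and the feasibility of $\theta_k+\tau\Delta^*$:
$$\begin{aligned}E_{k+1}-E_k&\le g^\top M^{1/2}\Delta^++\Gamma\|\Delta^+\|_M^2+\epsilon_k^2/(2\Gamma)\\&\le\tau\nabla L(\theta_k)^\top\Delta^*+\tfrac32\Gamma\tau^2\|\Delta^*\|_M^2+\epsilon_k^2/\Gamma .\end{aligned}$$
By (7), $\nabla L(\theta_k)^\top\Delta^*\le-E_k-\|\Delta^*\|_M^2/(2\Gamma)+\lambda D^2$. The quadratic terms cancel, because $\tau=1/(3\Gamma^2)$. Insert (8), and bound the contribution of its third term by $\tau E_k/2+C_\gamma\sqrt d\,V_k$ using Young's inequality:
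$$E_{k+1}\le(1-\tfrac\tau2)E_k+C_\gamma\big[\sqrt d\,V_k+(\eta\sqrt R\,V_k)^{2/3}+\lambda D^2\big].$$

*Step 4: summation.* The batch sizes give $V_k\le C_\gamma R\nu\,(1-\tau/4)^{-(T-1-k)}$. Since $1-\tau/2\le(1-\tau/4)^2$, unrolling the recursion produces convergent geometric series:
$$E_T\le(1-\tfrac\tau2)^TE_0+C_\gamma\big[\sqrt d\,R\nu+R(\eta\nu)^{2/3}+\lambda D^2\big].$$
Theorem 1(a) and A(ii) give $E_0\le R/\gamma$, and $(1-\tau/2)^T\le1/n$. This proves (3).

*Step 5: simulation.* Estimate each $H_h$ from $N=\lceil Cdn^2/\delta\rceil$ fresh draws, and symmetrize $M$. The added error in $M$ has mean squared Frobenius norm at most $d^2R^2/(N\lfloor n/2\rfloor)$. As $\lambda\ge R\sqrt d/n$, its norm is at most $\lambda/4$ with probability at least $1-\delta/4$. The weaker bound of Step 1 therefore survives.

The simulated scores are i.i.d. with unchanged means. After multiplication by $M^{-1/2}$, their added covariance is at most $2R^2d\sigma^2/(Nh_j^2\lambda)\le\sigma^2R/h_j$ times the identity. So Step 2 survives as well, and the failure probabilities sum to at most $\delta$. ∎

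### A.5 Proof of Theorem 3

In this proof $C$ may depend on $\Lambda,d,q,R$. Let $H$ be the distributional Hessian of $\psi$, a positive semidefinite matrix measure. For a smooth cutoff $\chi$ we have $\int\chi\,d(\operatorname{tr}H)\le R\int|\nabla\chi|$. Hence $H$ has uniformly bounded mass on all balls of a given radius.

For $|\theta|\le\kappa_0\le1/(2\Lambda)$, the map $U_\theta:u\mapsto\hat c_\theta$ is an affine bijection. Let $f$ be supported in $|u|\le\Lambda$, with sup norm and Lipschitz constant at most $b$. Put $f^\theta=(f\circ U_\theta^{-1})/\det(I+B_\theta)$. Then
$$I_h(\theta):=\int H_h(\hat c_\theta)f(u)\,du=\mathbb E_\xi\int f^\theta(v-h\xi)\,H(dv),$$
and the right side also defines $I_0$. The function $f^\theta(v)$ is $Cb$-Lipschitz in $(\theta,v)$ and is supported in a fixed ball. Therefore
$$\|I_0(\theta)\|\le Cb,\qquad\|I_h(\theta)-I_0(\theta')\|\le Cb\,(h+|\theta-\theta'|).\tag{9}$$

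Now $\mathbb ES_h(\theta)=W_h(\theta)\theta-G_h(\theta)$, where $G_h(\theta)=\mathbb E[\Phi^\top H_h(\hat c_\theta)(m-u)]$. Entry by entry, (9) applies to $W_h$ with $b=C$ and to $G_h$ with $b=C\tilde\eta$. In particular, the limit $W=W_0(0)$ exists.

The vector $\mathbb ES_h$ is the gradient of $\mathbb E[-\psi_h(\hat c_\theta)+(\hat c_\theta-m)^\top\nabla\psi_h(\hat c_\theta)]$, which tends to $L(\theta)$ as $h\to0$. The gradients converge uniformly, so $\nabla L(\theta)=W_0(\theta)\theta-G_0(\theta)$. It follows that $\nabla L(\theta)-W\theta$ is $C(\kappa_0+\tilde\eta)$-Lipschitz on $K$.

Take $\kappa_0,h_0,\eta_0$ small. Since $W\succeq I/\Lambda$, inequality (1) holds with $\alpha=1/2$ and $\beta=2$, and so does Lemma 1(a). Lemma 1(b) is unchanged. From $|\nabla L(0)|\le C\tilde\eta$, $L(\theta^*)\le L(0)$ and (1), we get $|\theta^*|\le C\tilde\eta$. Then (9) gives
$$|\mathbb ES_h(\theta)-\nabla L(\theta)|\le Ch(\tilde\eta+|\theta-\theta^*|),$$
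which is Lemma 1(c) up to constants. These facts, with the boundedness of $E_0$ and $B_k$, are all that Steps 1 to 4 use. They give the stated bound against $\min_KL$.

Finally, let $|\theta|>\kappa_0$. For any vector $a$, the map $s\mapsto u^\top x(u+sa)$ is nondecreasing on $s\ge0$. Indeed, let $x,x'$ be the decisions at $s<s'$. Their two optimality inequalities give $a^\top(x'-x)\le0$, and then $u^\top(x'-x)\ge-s\,a^\top(x'-x)\ge0$.

Use this to compare $\theta$ with $\kappa_0\theta/|\theta|$ under the law with $m=u$, and apply (1) to that law. Restoring the residual costs at most $2R\tilde\eta$, so
$$L(\theta)-L(0)\ge\kappa_0^2/C-2R\tilde\eta .$$
This is positive once $\eta_0$ is small, so $\min_KL=\inf_{\mathbb R^q}L$. ∎

### A.6 Proof of Theorem 4

*The family.* Choose a unit vector $y$ such that $y^\top x$ is not constant on $X$. Let $w$ be uniform on $\{1,\dots,q\}$, and let $u$ be independent of $w$ with density proportional to $e^{-|u|}$. Take $\Phi(w)\theta=\theta_wy$ and $K=[-1/8,1/8]^q$.

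The number $\omega=y^\top Q(0)y$ is positive. Otherwise (4) would make $F$ affine along $y$, although its slopes at $\pm\infty$ are $-\min_Xy^\top x$ and $-\max_Xy^\top x$.

Let $\mathcal Z$ be the union of the hyperplanes $(x-x')^\perp$ over pairs of distinct vertices. For $s\in\{\pm1\}^q$, let
$$c=u+As_w\chi(u)\,y+\zeta,\qquad\zeta\sim\mathcal N(0,\sigma^2I/2)\text{ independent of }z.$$
With a small constant $c_1\le1/8$ that depends on $X$, choose $A$ and $\chi$ as follows.

- If $\eta^2\ge\nu_0$, put $h=(\nu_0/\eta^2)^{1/3}\le1$ and $A=c_1\eta h$. Let $\chi$ be $2-\operatorname{dist}(u,\mathcal Z)/h$, clipped to $[0,1]$.
- If $\eta^2<\nu_0$, put $\chi=1$ and $A=c_1\sqrt{\nu_0}$.

In both cases $A^2\ge\frac12c_1^2[(\eta\nu_0)^{2/3}+\nu_0]$.

Where $\chi=1$, the mean $m$ equals $\hat c_{As}$. Elsewhere, the ball of radius $A$ around $u$ misses $\mathcal Z$, so the decision is constant on it. Thus $\theta^*=As$ is optimal among all policies.

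Its degree is at most $A/h+A\le\eta/4$ in the first case and zero in the second. On $K$ we have $|\rho_\theta|\le1/2$ and $|r_\theta|\le1/4$. So Assumptions A and B(1/2) hold.

*Separation.* Fix a group $w$ and a policy $\pi$. Under the two means $m_\pm=u\pm A\chi y$, its excess costs in that group are $\int[m_\pm^\top\pi+\psi(m_\pm)]p\,du\ge0$. Since $u^\top\pi\ge-\psi(u)$, their sum is at least
$$\int[\psi(m_+)+\psi(m_-)-2\psi(u)]\,p\,du=F(Ay)+F(-Ay)-2F(0)\ge A^2\omega/e.$$
The equality holds because both second differences vanish where $\chi<1$. Let $\hat s_w$ be the sign under which $\pi$ has the smaller excess cost. Each wrong sign adds at least $A^2\omega/(2eq)$ to the total.

*Information.* Changing one sign changes the law of the sample by a Kullback-Leibler divergence of $4A^2\mathbb E\chi^2/\nu_0$. In the first case $\mathbb E\chi^2\le C_Xh$ and $A^2h=c_1^2\nu_0$. So in both cases the divergence is at most $1/50$ for small $c_1$.

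By Pinsker's inequality, under a uniform prior on $s$, each sign is wrong with probability at least $0.45$. At least a quarter of the signs are then wrong with probability at least $(0.45-0.25)/0.75>1/4$. Some $s$ attains this average. ∎

### A.7 Proof of Theorem 5

*The examples.* Squared error has $s(a)=2(a-\zeta)$. SPO+ has $s(a)=2[x(u+\zeta)-x(u-\zeta+2a)]$ almost surely, with $x(v)=\mathbf 1\{v<0\}$. Its smoothed version replaces $x$ by a decreasing logistic function. All three are regular, because $u+\zeta$ and $u-\zeta$ share a positive continuous density.

*The laws.* For the $j$-th loss, put $f_j(u)=\mathbb E_0[s_j(0)\operatorname{sign}\zeta\mid u]$. Consider the linear map $g\mapsto(\int gf_jp\,du)_j$. The image of $C_c^\infty(\mathbb R\setminus\{0\})$ is finite-dimensional, hence closed. By dominated convergence it contains the image of every function in $C_c^\infty(\mathbb R)$. Subtracting a suitable function from a cutoff therefore gives $g\in C_c^\infty(\mathbb R)$ that equals 1 near zero and has $\int gf_jp\,du=0$ for all $j$.

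Define
$$\frac{dP_t}{dP_0}=1+t\,\mathbf 1\{w=1\}\,g(u)\,\frac{\operatorname{sign}\zeta}{\mathbb E_0|\zeta|}.$$
For small $t$ this ratio lies in $[1/2,3/2]$. The law of $z$ is unchanged, and $m=u+tg(u)\mathbf 1\{w=1\}$.

For small $t$, $u+tg(u)$ has the sign of $u+t$, so $\theta^*=(t,0)$. The degree is $\eta=t\,\|g'-(g-1)\operatorname{sign}u\|_\infty$. Assumptions A, with $\sigma^2=2$, and B(1/2) hold for $t\le t_0$. By (1), $\mathrm{Reg}(\theta)\asymp|\theta-\theta^*|^2$ on $K$, uniformly in $t$.

*The regular fits.* In each group, $\mathbb E_ts_j(0)=0$ by the choice of $g$. By convexity, $s_j(a)-s_j(0)$ has the sign of $a$. So near zero,
$$a\,\mathbb E_ts_j(a)\ge c_0a^2/2,\qquad\mathbb E_ts_j(a)^2\le2/c_0 .$$
This proves (a).

A fitted coordinate can exceed $a>0$ only if the empirical derivative at $a$ is nonpositive. By Chebyshev's inequality, that has probability $O(1/(na^2))$. The same holds at $-a$. Hence the largest norm $\epsilon_n$ of a regular fit is $O_P(n^{-1/2})=o_P(t)$.

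*The empirical minimizer.* Put $Z=n^{1/3}(\hat\theta_{\rm ERM}-\theta^*)$. The loss increments over $|\theta-\theta^*|\le s$ form a VC class with an envelope of $L^2$ norm $O(\sqrt s)$, uniformly in $t$. The expected supremum of their empirical process is therefore $O(\sqrt s)$. Together with the quadratic growth of the regret, this gives $Z=O_P(1)$ (van der Vaart & Wellner, 1996, Theorems 2.14.1 and 3.4.1; the latter allows the law to vary with $n$).

The problem separates over the groups, and the law of group 2 does not depend on $t$. There the density and the noise variance are positive at the threshold. So $Z_2$ converges in law to a positive multiple of the minimizer of a two-sided Brownian motion plus a parabola (Kim & Pollard, 1990). That minimizer has a density (Groeneboom, 1989). Thus for some $b>0$ and all large $n$, the event $\{|Z_2|\ge b,\ |Z|\le1/b\}$ has probability at least $1-\delta$.

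*The blends.* Let $y_1=\bar\theta-\theta^*$ and $y_2=n^{-1/3}Z$. Every blend is at distance at least
$$\frac{|\det(y_1,y_2)|}{|y_1|+|y_2|}\ge\frac{n^{-1/3}(t|Z_2|-\epsilon_n|Z|)}{t+\epsilon_n+n^{-1/3}|Z|}$$
from $\theta^*$, simultaneously for all weights. On the event above, and outside an event of vanishing probability, this is at least a constant times $\min\{t,n^{-1/3}\}$. Quadratic growth gives (b). ∎

### A.8 Proof of Theorem 6

Given a graph on $q$ vertices, let $w=(i,j)$ be a uniformly random edge, and let $u$ be independent and standard Laplace. With $\kappa=\varepsilon/2$, put
$$K=[-\kappa,\kappa]^q,\qquad\Phi(w)\theta=\frac{\theta_i-\theta_j}2,\qquad c=u-(1+\kappa)\operatorname{clip}(u,-\kappa,\kappa).$$
Assumption A holds, and samples can be generated efficiently from the graph.

At $\theta=0$, the Stein residual is $-(1+\kappa)(1-|u|)$ for $|u|<\kappa$ and $(1+\kappa)\kappa$ for $|u|>\kappa$. Moving within $K$ changes it by at most $\kappa$. So $|\rho_\theta|\le1+\varepsilon$.

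Here $\ell(a)=\int_{-\infty}^{-a}mp\,du$, so $\ell'(a)=-\kappa ae^{-|a|}/2$ on $[-\kappa,\kappa]$. On that interval $\ell$ is even and concave. Let $b=\ell(0)-\ell(\kappa)>0$, which depends only on $\varepsilon$.

A vertex of $K$ that cuts a fraction $f$ of the edges has $L=\ell(0)-bf$. Hence $L(\theta^*)\le\ell(0)-bf^*$, where $f^*\ge1/2$ is the maximum cut fraction. Concavity gives $\ell(a)\ge\ell(0)-b|a|/\kappa$. So every $\theta\in K$ satisfies
$$\mathbb E_w\frac{|\theta_i-\theta_j|}{2\kappa}\ge f^*-\frac{\mathrm{Reg}(\theta)}b .$$

The left side is the expected cut fraction when $\theta$ is thresholded at a uniform point of $[-\kappa,\kappa]$. The best threshold can be found by enumeration. If $\mathrm{Reg}(\theta)\le c_\varepsilon:=b/50$, it yields a cut of fraction at least $f^*-1/50\ge\frac{24}{25}f^*$. Since $24/25>16/17$, Fact 3 gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
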